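# Training Oracle versus Population Oracle: the Exact Worst-Case Factor for Bounded Fits with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

The note *Training/Validation Split Theorem* (November 1, 2016) bounds the cost of tuning penalty parameters in terms of an oracle error on new covariates; see also Feng and Simon (arXiv:1903.12297). Rates for penalized regression are usually known on the training covariates, so Sections 4 and 5 of the note pass from the training oracle to the population oracle. They claim that this costs a factor of 2 under an entropy condition on the model class. We determine how far this step can be improved when the noise is Gaussian and the fits stay within $K$ of the truth. The factor 2 is unattainable, and we find the exact factor. The entropy condition can be removed.

The training set consists of $n$ independent observations from

$$y=g^*(x)+\epsilon,\qquad x\sim Q,\qquad \epsilon\sim N(0,1)\text{ independent of }x.$$

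Thus $K$ is measured in units of the noise level. For $\lambda\in\Lambda\subset\mathbb R^J$, let

$$\hat g(\cdot|\lambda)\in\arg\min_{g\in\mathcal G}\ \sum_{i=1}^n(y_i-g(x_i))^2+P_\lambda(g),\qquad f_\lambda=\hat g(\cdot|\lambda)-g^*.$$

The class $\mathcal G$ and the penalties $P_\lambda:\mathcal G\to[0,\infty)$ may depend on $n$ but not on the data. We assume that minimizers exist and are chosen measurably. The problem is *convex* if $\mathcal G$ and every $P_\lambda$ are convex. We write $\|\cdot\|$ for the $L_2(Q)$ norm, and $\|\cdot\|_T$, $\|\cdot\|_V$ for the empirical norms on the training set and on $n_V$ independent validation covariates.

The answer involves two functions. The first is $\alpha_c(u)=\min(u_+,K)$. The second is $\alpha_*=\alpha_c$ if $K\le1$, and otherwise

$$\alpha_*(u)=\begin{cases}u_+,&u\le u_0,\\ \min\{K,\ u_0e^{(u^2-u_0^2)/2}\},&u>u_0,\end{cases}$$

where $u_0\in(0,1)$ solves $\int_0^K\alpha_*=K^2/2$. Put

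$$\Gamma_c=\frac{K^2}{E\alpha_c(\epsilon)^2},\qquad \Gamma_*=\frac{K^2}{E\alpha_*(\epsilon)^2}.$$

Suppose that $\|f_\lambda\|_\infty\le K$, that $\Lambda$ has polynomial size, and that the fits are Hölder continuous in $\lambda$ with a polynomial constant. We prove that, with probability at least $1-e^{-t}$,

$$\inf_\lambda\|f_\lambda\|^2\le(1+\eta)\,\Gamma\,\inf_\lambda\|f_\lambda\|_T^2+C\,\frac{J\log n+t}{n}.\tag{1}$$

Here $\Gamma=\Gamma_c$ for convex problems, and $\Gamma=\Gamma_*$ for arbitrary penalties on a separable class. Our examples show that neither constant can be lowered and that the order $J\log n$ is necessary for $J\le n^{1-\gamma}$. Both constants exceed 2, and they coincide exactly when $K\le1$. For large $K$ we have $\Gamma_c\sim2K^2$, while $\Gamma_*\asymp Ke^{K^2/8}$.

The usual comparisons of empirical and population norms are uniform over the class. They need a complexity bound (Bartlett, Bousquet and Mendelson, *Ann. Statist.* 2005; van de Geer, arXiv:1310.5523) or a small-ball condition (Mendelson, *J. ACM* 2015), or they carry an isometry remainder (Kur, Putterman and Rakhlin, arXiv:2305.18508). Leave-one-out arguments avoid these conditions, as Forster and Warmuth (*JCSS* 2002) and Mourtada, Vaškevičius and Zhivotovskiy (arXiv:2102.12919) show for linear regression. However, they bound the expected error of one fixed estimator. An oracle chooses $\lambda$ after seeing the data, so we need a comparison on the observed sample with exponential tails.

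The sections are as follows.

1. Theorem 1 constructs problems that attain $\Gamma_c$ and $\Gamma_*$.
2. Theorem 2 constructs a convex problem that needs the term $J\log n/n$.
3. Theorem 3 proves the upper bound for one convex penalty.
4. Theorem 4 proves it for one arbitrary penalty.
5. Corollary 1 deduces (1).
6. Lemma 1 solves the variational problem behind the constants.

## 1 Theorem 1

Fix $K>0$, $\omega\in(0,1/2)$ and $\Gamma\in\{\Gamma_c,\Gamma_*\}$. There is a sequence of problems with $J=1$, $\Lambda=[1/n,n]$ and $g^*\in\mathcal G$, convex if $\Gamma=\Gamma_c$, such that:

(i) $\|g-g^*\|_\infty\le K$ on $\mathcal G$, and $\|f_\lambda-f_\mu\|_\infty\le C_K|\lambda-\mu|$;

(ii) the sup-norm entropy integral satisfies $J_\infty(K,\mathcal G)=o(\sqrt n)$;

(iii) the oracle errors are

$$\min_\lambda\|f_\lambda\|_T^2=(1+o_p(1))\frac{K^2}{\Gamma}n^{-2\omega},\qquad \min_\lambda\|f_\lambda\|^2=(1+o_p(1))K^2n^{-2\omega}.$$

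The second formula also holds for $\|\cdot\|_V$ if $n_Vn^{-2\omega}\to\infty$.

Since $\Gamma>2$, we may choose $K^2/\Gamma<W<K^2/2$. The hypotheses of Section 4 of the note then hold, but its bound $2Wn^{-2\omega}$ fails with probability tending to one. The note applies van de Geer's Theorem 2.1 as a bound on relative error, whereas that theorem has an additive term of order $J_\infty^2/n$. This term is negligible when $J_\infty$ is logarithmic, the case that the note mainly has in mind, but not under its stated hypothesis.

### Proof

**1. The penalty.** Let $\alpha$ be $\alpha_c$ or $\alpha_*$, according to $\Gamma$. It is Lipschitz and increases strictly on $[0,\infty)$ until it reaches $K$. Let $\alpha^{-1}$ be the inverse of this increasing part, and put

$$\pi(v)=2\int_0^v\alpha^{-1}(w)\,dw-v^2,\qquad 0\le v\le K.$$

By Lemma 1, $\alpha(K)=K$ and $\int_0^v\alpha\le v^2/2$, with equality at $v=K$. Young's inequality gives $\int_0^v\alpha+\int_0^v\alpha^{-1}\ge v^2$, also with equality at $v=K$. Hence $\pi\ge0$ and $\pi(K)=0$. For $\alpha_c$ we have $\pi\equiv0$.

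**2. The problem.** Let $r=n^{-2\omega}$ and $N=\lceil nr\log n\rceil$. The covariate equals $0$ with probability $1-r$, and equals each of the cells $1,\dots,N$ with probability $r/N$. Take $g^*=0$ and

$$\mathcal G=\{g:g(0)=0,\ 0\le g\le K\},\qquad P_\lambda(g)=\sum_{k=1}^N\big[\pi(g(k))+\lambda(K-g(k))\big].$$

The sup-norm entropy at scale $u$ is at most $N\log(1+K/u)$. So $J_\infty=O(\sqrt N)$, which gives (ii).

**3. The fit.** The criterion separates over cells. In a cell with no training points, the unique minimizer is $K$. In a cell with $m\ge1$ points whose errors sum to $S$, the criterion is, up to a constant,

$$(m-1)v^2-(2S+\lambda)v+2\int_0^v\alpha^{-1}.$$

This is strictly convex, and its minimizer on $[0,K]$ solves

$$v=\alpha\big(S+\lambda/2-(m-1)v\big).$$

Thus $v$ is nondecreasing in $\lambda$, with Lipschitz constant at most $\mathrm{Lip}(\alpha)/2$. This gives (i).

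**4. The errors.** The training error is smallest at $\lambda=1/n$. The expected number of points that share a cell is at most $(nr)^2/N=o(nr)$. Therefore

$$n\|f_{1/n}\|_T^2=\sum_{i}1\{x_i\ne0\}\alpha(\epsilon_i)^2+o_p(nr)=(1+o_p(1))\,nrK^2/\Gamma,$$

where the last step is Chebyshev's inequality.

Only $O_p(nr)=o_p(N)$ cells are occupied. Every fit equals $K$ on the remaining cells and is bounded by $K$ everywhere. This gives the population formula uniformly in $\lambda$. If $n_Vr\to\infty$, the numbers of validation points in empty cells and in all cells are both $(1+o_p(1))n_Vr$, which gives the validation formula. ∎

## 2 Theorem 2

Fix $K>0$ and $\gamma\in(0,1)$, and let $1\le J\le n^{1-\gamma}$. For large $n$ there is a convex problem with $P_\lambda=\sum_{j=1}^J\lambda_jP_j$ and $\Lambda=[1/n,n]^J$ such that $\|f_\lambda\|_\infty\le K$ and $\|f_\lambda-f_\mu\|_T^2\le\|\lambda-\mu\|_\infty$. With probability tending to one,

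$$\inf_\lambda\|f_\lambda\|_T^2\le\Big(\frac Jn\Big)^{17/15},\qquad \inf_\lambda\|f_\lambda\|^2\ge\frac{K^2J\log(n/J)}{41\,n}.$$

### Proof

Each penalty parameter will move a bump along a row of cells. The training oracle can place the bump in an empty cell, but no value of the parameter removes it.

**1. The problem.** Put $b=n/J$, $M=\lfloor b^{1/10}\rfloor$ and $\delta=b^{-2/3}$. The covariate space has $J$ blocks of probability $1/J$. Each block contains $M$ atoms, called cells, of probability $q=\log M/(2n)$ each. The rest of the block, a fraction $1-o(1)$ of its mass, is spread uniformly over $n^3$ filler atoms.

Take $g^*=0$. A function belongs to $\mathcal G$ if, in each block $j$, there is a probability vector $w_j\in\mathbb R^M$ such that

$$g=Kw_{jm}\ \text{ at cell }m,\qquad |g|\le s(w_j):=\delta\sum_m m\,w_{jm}\ \text{ at the filler atoms}.$$

Let $P_j(g)=\sum_m m^2w_{jm}$. The class is convex and the penalties are linear. Also $|g|\le K$ once $M\delta\le K$. Adding the inequalities of Lemma A at $\lambda$ and at $\mu$ gives

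$$2n\|f_\lambda-f_\mu\|_T^2\le\sum_j(\mu_j-\lambda_j)\big(P_j(f_\lambda)-P_j(f_\mu)\big)\le JM^2\|\lambda-\mu\|_\infty\le n\|\lambda-\mu\|_\infty.$$

**2. A likely event.** With probability tending to one, no filler atom is sampled twice and every block has these properties:

(a) it contains at most $2b$ points, and the sum $A$ of $|\epsilon_i|$ over its filler points lies in $[b/2,b]$;

(b) in each of its cells, $\sum(1+|\epsilon_i|)\le M$;

(c) at least one of its cells is empty.

Indeed, a repeated filler atom has probability at most $1/n$. In a given block, Chernoff bounds show that (a) fails with probability $O(e^{-cb})$ and (b) with probability at most $M^{O(1)}e^{-M}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, *Ann. Statist.* 1983), so (c) fails with probability at most $(1-(1-q)^n)^M\le e^{-\sqrt M/2}$ for large $n$. Since $b\ge n^\gamma$, a union bound over the blocks suffices.

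**3. At most two weights are nonzero.** The criterion separates over blocks, so fix a block and drop $j$. After optimizing the filler values, their loss is $\sum_i(|\epsilon_i|-s(w))_+^2$. Its derivative in $s$ lies between $-2A$ and $-2A+4bM\delta$. The partial derivative of the block criterion in $w_m$ is therefore $a_m+R_m$, where

$$a_m=\lambda m^2-2A\delta m,\qquad |R_m|\le4bM^2\delta^2+2K(K+1)M=O(M).$$

Put $\Delta=A\delta/M\ge b^{7/30}/2$. For large $n$ we have $|R_m|<\Delta/4$. A minimizer on the simplex is supported where the partial derivative is smallest. So every $m$ in its support satisfies

$$a_m<\min_ka_k+\Delta/2.\tag{2}$$

If $\lambda\le\Delta/2$, then $a_{m+1}-a_m\le-A\delta\le-\Delta$, and only one index satisfies (2). If $\lambda>\Delta/2$, then for $k<l<m$,

$$\max(a_k,a_m)-a_l\ge\lambda(l-k)(m-l)>\Delta/2,$$

so at most two indices satisfy (2). In both cases $\sum_mw_m^2\ge1/2$. Hence $\|f_\lambda\|^2\ge JK^2q/2$ for every $\lambda$, which proves the population bound.

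**4. The training oracle.** In each block choose an empty cell $m$ and set $\lambda=A\delta/m\in[1,n]$. Then $a_k-a_m=\lambda(k-m)^2\ge\Delta$ for $k\ne m$. By (2), all the weight is on cell $m$. The fit is thus at most $M\delta$ in absolute value at every training point, and $(M\delta)^2\le b^{-17/15}$. ∎

## 3 Theorem 3

Suppose that the problem is convex. Fix $\lambda$, $K>0$, $\eta\in(0,1)$ and $t>0$. With probability at least $1-e^{-t}$,

$$(1-\eta)\int\min(f_\lambda^2,K^2)\,dQ\le\Gamma_c\|f_\lambda\|_T^2+\frac{12K^2\,(t+\log(2/\eta))}{\eta n}.$$

The class and the fit may be unbounded here, and $Q$ is arbitrary. The theorem therefore applies to the lasso, ridge regression, smoothing splines and convex shape constraints.

### Proof

Step 1 adapts the usual uniqueness argument for monotone complementarity problems. The count in Step 2 is modeled on the sampling lemma of Gärtner and Welzl (*Discrete Comput. Geom.* 2001) and on scenario optimization (Campi and Garatti, *Math. Program.* 2018). Unlike in their main applications, our fit may depend on every observation.

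**1. At most one subset is exactly missed by its own fit.** Take observations $(x_i,y_i)$, $i\le N$, and intervals $I_i$, each of which is empty or contains $y_i$. For an $n$-element set $S$ of indices, let $g_S$ be the fit to the observations in $S$. Call $S$ *special* if

$$S=\{i\le N:\ g_S(x_i)\notin I_i\}.$$

Suppose that $S$ and $S'$ are both special, and write $v_i=g_S(x_i)$ and $v_i'=g_{S'}(x_i)$. Adding the two inequalities from Lemma A gives

$$\sum_{i\in S}(y_i-v_i)(v_i'-v_i)+\sum_{i\in S'}(y_i-v_i')(v_i-v_i')\le0.$$

An index in $S\cap S'$ contributes $(v_i-v_i')^2\ge0$. For $i\in S\setminus S'$, the interval $I_i$ contains $v_i'$, hence $y_i$, but not $v_i$. So its contribution is strictly positive. The same holds on $S'\setminus S$. Therefore $S=S'$.

**2. Counting.** Let $h(v,x,y)\ge0$ be such that each set $\{v:h(v,x,y)>e\}$ is empty or an interval containing $y$. Write $\hat g=\hat g(\cdot|\lambda)$ and

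$$H=\sum_{i=1}^nh(\hat g(x_i),x_i,y_i),\qquad p=E_{(x,y)}\big[1-e^{-h(\hat g(x),x,y)}\big],$$

where the last expectation is over a new observation only.

Draw $N=n+j$ independent observations and independent standard exponential variables $e_i$. Set $I_i=\{v:h(v,x_i,y_i)>e_i\}$. Conditioning on the observations in $S$ shows that each $S$ is special with probability $E[e^{-H}p^j]$. By Step 1,

$$\frac{n^j}{j!}E[e^{-H}p^j]\le\binom{n+j}{j}E[e^{-H}p^j]\le1.$$

Multiply by $\rho^j$, where $0<\rho<1$, and sum over $j\ge0$:

$$E\exp(\rho np-H)\le\frac1{1-\rho}.\tag{3}$$

**3. The choice of $h$.** Let

$$c(d,\epsilon)=\min(|d|,|\epsilon|,K)\,1\{d\epsilon>0\},\qquad h(v,x,y)=\theta\,c\big(v-g^*(x),\,y-g^*(x)\big)^2.$$

As a function of $v$, this is monotone and attains its maximum at $v=y$. So (3) applies. Also $H\le\theta n\|f_\lambda\|_T^2$.

With $r=\min(|d|,K)$, put $m(d)=Ec(d,\epsilon)^2=E\min(\epsilon_+,r)^2$. Since $E\min(\epsilon_+/r,1)^2$ is nonincreasing in $r$,

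$$m(d)\ge\min(d^2,K^2)/\Gamma_c.$$

The ratio $Ec(d,\epsilon)^4/m(d)$ is the average of $2s^2$ over $[0,r]$ with weight $2s\Pr(\epsilon>s)$. It increases with $r$ toward $E\epsilon_+^4/E\epsilon_+^2=3$. Since also $c\le K$, the ratio is at most $B=\min(K^2,3)$.

Take $\theta=\eta/B$ and $\rho=1-\eta/2$. From $1-e^{-h}\ge h-h^2/2$ we get $p\ge\rho\theta\int m(f_\lambda)\,dQ$. By (3) and Markov's inequality, with probability at least $1-e^{-t}$,

$$\rho^2\int\min(f_\lambda^2,K^2)\,dQ\le\Gamma_c\|f_\lambda\|_T^2+\frac{\Gamma_cB\,(t+\log(2/\eta))}{\eta n}.$$

Finally, $\rho^2\ge1-\eta$, and $\Gamma_cB\le12K^2$ by Lemma 1. ∎

## 4 Theorem 4

Let $P_\lambda$ be arbitrary, and let $\mathcal G$ be separable in the sup norm; for example, it may be any class of continuous functions on a compact metric space. Fix $\lambda$, $K>0$, $\eta\in(0,1)$ and $t>0$. With probability at least $1-e^{-t}$, either $\|f_\lambda\|_\infty>K$ or

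$$(1-\eta)\|f_\lambda\|^2\le\Gamma_*\left(\|f_\lambda\|_T^2+\frac{192K(1+K)^3(t+\log(2/\eta))}{\eta^2n}\right).$$

### Proof

We perturb the criterion so that it rewards a gap between the two norms. We then differentiate an exponential moment of the optimal value, in the spirit of Herbst's argument.

**1. The perturbed problem.** Put

$$\rho=1-\frac\eta2,\qquad c=\frac{\rho^2}{\Gamma_*},\qquad\tau=\frac{\eta}{8(1+K)^2},\qquad\theta=\frac{\eta}{24K(1+K)}.$$

Let $\mathcal F=\{g-g^*:g\in\mathcal G,\ \|g-g^*\|_\infty\le K\}$, which we may assume is nonempty, and let $P(f)=P_\lambda(g^*+f)$. Suppose first that $\mathcal F$ is finite. Extend the training set to an infinite independent sequence. For $m\ge n$ and $0\le s\le\tau$, define

$$L_{m,s}(f)=\sum_{i=1}^m\big[(1+s)f(x_i)^2-2\epsilon_if(x_i)\big]+P(f)-scn\|f\|^2.$$

Let $M_m(s)$ be its minimum over $\mathcal F$. Let $f_{m,s}$ be the first minimizer in a fixed ordering of $\mathcal F$. Set

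$$Z_m(s)=e^{\theta(M_m(0)-M_m(s))},\qquad A_m(s)=E\big[Z_m(s)\|f_{m,s}\|^2\big],\qquad B_m(s)=E\big[Z_m(s)f_{m,s}(x_m)^2\big].$$

Note that $Z_m(s)\le e^{\theta\tau cnK^2}$ for all $m$. The function $M_m$ is piecewise linear in $s$, and $f_{m,s}$ is symmetric in the observations. Therefore

$$EZ_m(\tau)-1=\theta\int_0^\tau\big(cnA_m(s)-mB_m(s)\big)\,ds.\tag{4}$$

**2. Adding one observation.** We claim that

$$B_{m+1}(s)\ge(\rho/\Gamma_*)\,A_m(s).\tag{5}$$

Condition on the first $m$ observations and on $x=x_{m+1}$. Put $d=f_{m,s}(x)$ and $\epsilon=\epsilon_{m+1}$. It suffices to show that

$$E_\epsilon\big[Z_{m+1}(s)f_{m+1,s}(x)^2\big]\ge Z_m(s)\,\rho\,d^2/\Gamma_*.$$

This is trivial for $d=0$, and by symmetry we may take $d>0$.

For $\epsilon>0$, evaluating the new criterion at $f_{m,s}$ gives $M_{m+1}(s)\le M_m(s)+2K^2$. Also $M_{m+1}(0)\ge M_m(0)-2K\epsilon$. Hence

$$Z_{m+1}(s)\ge Z_m(s)\,e^{-2\theta K(K+\epsilon)}.\tag{6}$$

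Let $v(u)$ be the value of $f_{m+1,s}(x)$ when $\epsilon=(1+s)u$. It minimizes $(u-v)^2+\pi(v)$ over a finite set, where

$$\pi(v)=\frac{\min\{L_{m,s}(f):f(x)=v\}-M_m(s)}{1+s}\ge0,\qquad\pi(d)=0.$$

Comparing the minimizers at two values of $u$ shows that $v$ is nondecreasing. Moreover $v(d)=d$. The minimum value $e(u)$ is nonnegative, vanishes at $d$, and has derivative $2(u-v(u))$ except at finitely many points. So for $0\le y\le d$,

$$\int_y^d(v(u)-u)\,du=e(y)/2\ge0.$$

It follows that

$$\alpha(u)=\frac Kd\min\{d,\ v(du/K)_+\}\,1\{u>0\}$$

is admissible in the sense of Lemma 1. Since $d\le K$ and $s\le\tau$, for $\epsilon>0$ we have

$$f_{m+1,s}(x)^2\ge\frac{d^2}{K^2}\,\alpha\Big(\frac{\epsilon}{1+\tau}\Big)^2.\tag{7}$$

Outside a countable set, $\alpha(u)^2$ is a nonnegative mixture of the indicators $1\{u>y\}$ with $0\le y\le K$. So Lemma B and then Lemma 1 give

$$E\Big[e^{-2\theta K(K+\epsilon)}\,\alpha\Big(\frac{\epsilon}{1+\tau}\Big)^2\Big]\ge e^{-\eta/2}E\alpha(\epsilon)^2\ge\frac{\rho K^2}{\Gamma_*}.$$

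Together with (6) and (7), this proves (5).

**3. Summing over the sample size.** By (5),

$$\sum_{m\ge n}\rho^{m-n}mB_m(s)\ge n\rho\sum_{m\ge n}\rho^{m-n}B_{m+1}(s)\ge cn\sum_{m\ge n}\rho^{m-n}A_m(s).$$

Multiply (4) by $\rho^{m-n}$ and sum. The series converge absolutely, and the right side is nonpositive. Hence

$$EZ_n(\tau)\le\sum_{m\ge n}\rho^{m-n}EZ_m(\tau)\le\frac1{1-\rho}=\frac2\eta.\tag{8}$$

**4. General classes.** The set $\{(f,P(f)):f\in\mathcal F\}$ lies in a separable metric space, so it has a countable dense subset. Along finite sets increasing to this subset, $M_n(0)$ and $M_n(\tau)$ converge to the corresponding infima over $\mathcal F$, which are finite. By Fatou's lemma, (8) holds for these infima.

If $\|f_\lambda\|_\infty\le K$, then $f_\lambda$ attains $M_n(0)$, and so

$$M_n(0)-M_n(\tau)\ge\tau n\big(c\|f_\lambda\|^2-\|f_\lambda\|_T^2\big).$$

By (8), the left side is at most $(t+\log(2/\eta))/\theta$ with probability at least $1-e^{-t}$. Substituting $c$, $\tau$ and $\theta$ finishes the proof. ∎

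## 5 Corollary 1 with $\lambda$ chosen by the oracle

Suppose that either the problem is convex and $\Gamma=\Gamma_c$, or $\mathcal G$ is separable in the sup norm and $\Gamma=\Gamma_*$. Let $n\ge2$, $\kappa\ge0$ and $\Lambda\subset[0,n^\kappa]^J$. Suppose that for all $\lambda,\mu\in\Lambda$,

$$\|f_\lambda\|_\infty\le K,\qquad\|f_\lambda-f_\mu\|_T^2\le n^\kappa\|\lambda-\mu\|_\infty.$$

For each $\eta\in(0,1)$ there is $C=C(K,\kappa,\eta)$ such that, for every $t>0$, inequality (1) holds with probability at least $1-e^{-t}$. Moreover, with probability at least $1-2e^{-t}$,

$$\inf_\lambda\|f_\lambda\|_V^2\le(1+\eta)\Gamma\inf_\lambda\|f_\lambda\|_T^2+C\Big(\frac{J\log n+t}{n}+\frac t{n_V}\Big).$$

Under these assumptions, the last bound can replace the threshold $\tilde\delta_t^2$ in the note's Extended Theorem 3, with no entropy condition on $\mathcal G$.

The examples of Sections 1 and 2 satisfy the hypotheses with $\kappa=1$ for large $n$. By Theorem 1, $\Gamma$ cannot be lowered in either bound. By Theorem 2, when $J\le n^{1-\gamma}$, the term $J\log n$ in (1) cannot be replaced by one of smaller order, however large a constant multiplies the training error.

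### Proof

Cover $[0,n^\kappa]^J$ by at most $n^{(2\kappa+2)J}$ cubes of side $n^{-\kappa-1}$. Fix one point of $\Lambda$ in each cube that meets $\Lambda$. Let $\mu$ be the fixed point with the smallest training error. Then $\|f_\mu\|_T\le\inf_\lambda\|f_\lambda\|_T+n^{-1/2}$. So for $\eta'\in(0,1)$,

$$\|f_\mu\|_T^2\le(1+\eta')\inf_\lambda\|f_\lambda\|_T^2+\frac{2}{\eta'n}.$$

Apply Theorem 3 or 4 at every fixed point, with $\eta'$ in place of $\eta$ and $t+(2\kappa+2)J\log n$ in place of $t$. A union bound shows that the conclusion holds at $\mu$ with probability at least $1-e^{-t}$.

Given the training set, Bernstein's inequality yields

$$\|f_\mu\|_V^2\le(1+\eta')\|f_\mu\|^2+\frac{2K^2t}{\eta'n_V}$$

with probability at least $1-e^{-t}$. Choose $\eta'$ so that $(1+\eta')^2/(1-\eta')\le1+\eta$. ∎

## 6 Understanding the two constants

Call a nondecreasing function $\alpha:\mathbb R\to[0,K]$ *admissible* if it equals $0$ on $(-\infty,0]$, equals $K$ on $(K,\infty)$, and satisfies

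$$\int_y^K(\alpha(u)-u)\,du\ge0\qquad\text{for }0\le y\le K.$$

By Step 2 of Theorem 4, these conditions constrain how a fit with error $K$ at a point responds to a new observation there.

### Lemma 1

(i) The functions $\alpha_c$ and $\alpha_*$ are well defined and admissible. Both satisfy $\alpha(K)=K$ and $\int_0^K\alpha=K^2/2$.

(ii) The function $\alpha_*$ minimizes $E\alpha(\epsilon)^2$ over admissible $\alpha$.

(iii) We have $2<\Gamma_c\le\Gamma_*$, and $\Gamma_c=\Gamma_*$ if and only if $K\le1$.

(iv) We have $\Gamma_c\le4\max(1,K^2)$. As $K\to\infty$, $\Gamma_c\sim2K^2$ and $\Gamma_*\asymp Ke^{K^2/8}$.

### Proof

Let $\varphi$ be the standard normal density and $k(u)=u\varphi(u)$. The function $k$ increases on $[0,1]$ and decreases afterwards. For $K>1$ and $u>u_0$, we have $\alpha_*(u)=\min\{K,k(u_0)/\varphi(u)\}$.

**(i)** Only $\alpha_*$ with $K>1$ needs an argument. As a function of $u_0\in(0,1]$, the integral $\int_0^K\alpha_*$ is continuous and strictly increasing. It tends to $0$ as $u_0\to0$ and exceeds $K^2/2$ at $u_0=1$. So $u_0$ exists and is unique.

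On $(u_0,K)$, the difference $\alpha_*(u)-u$ has the sign of $k(u_0)-k(u)$. It starts negative and changes sign at most once. Its integral is zero, so it does change sign. This gives the integral constraints, and continuity gives $\alpha_*(K)=K$.

**(ii)** If $K\le1$, set $u_0=K$. On $[0,K]$ we have $\alpha_*\varphi\le k(\min(u,u_0))$, with equality wherever $\alpha_*<K$. Wherever $\alpha_*=K$, an admissible $\alpha$ has $\alpha-\alpha_*\le0$. Therefore

$$\int_0^K\alpha_*(\alpha-\alpha_*)\varphi\ge\int_0^Kk(\min(u,u_0))(\alpha-\alpha_*)\,du=\int_0^{u_0}k'(y)\int_y^K(\alpha-\alpha_*)\,du\,dy\ge0.$$

The last step uses $k'\ge0$ on $[0,u_0]$, and $\int_y^K\alpha_*=\int_y^Ku\,du$ for $y\le u_0$. Hence

$$E\alpha(\epsilon)^2\ge E\alpha_*(\epsilon)^2+E\big(\alpha(\epsilon)-\alpha_*(\epsilon)\big)^2.$$

**(iii)** Apply the last display to $\alpha_c$, and note that $E\alpha_c(\epsilon)^2<K^2/2$.

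**(iv)** The constant $\Gamma_c$ is nondecreasing in $K$, while $\Gamma_c/K^2$ decreases to $1/E\epsilon_+^2=2$. At $K=1$ we have $\Gamma_c=1/(1/2-\varphi(1))<4$. This proves the claims about $\Gamma_c$.

The step function $K1\{u>K/2\}$ is admissible, so

$$\Gamma_*\ge\frac1{\Pr(\epsilon>K/2)}\ge\frac{K}{2\varphi(K/2)}.$$

For the reverse bound let $K\ge2$ and $u_1=K/2+1/K$. Then $\int_0^{u_1}\alpha_*\ge K^2/2-K(K-u_1)=1$. By Cauchy–Schwarz and the bound $u^2\le uu_1$ on $[0,u_1]$,

$$E\alpha_*(\epsilon)^2\ge\Big(\int_0^{u_1}\frac{du}{\varphi(u)}\Big)^{-1}\ge\frac{u_1\varphi(u_1)}2\asymp Ke^{-K^2/8}.\qquad∎$$

## 7 Appendix

### Lemma A (first-order inequality)

In a convex problem, let $g$ minimize the criterion on the observations indexed by $S$. Then for every $g'\in\mathcal G$,

$$2\sum_{i\in S}\big(y_i-g(x_i)\big)\big(g'(x_i)-g(x_i)\big)\le P_\lambda(g')-P_\lambda(g).$$

**Proof.** Compare $g$ with $g+s(g'-g)$, bound the penalty by convexity, divide by $s$, and let $s\downarrow0$. ∎

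### Lemma B (weighted normal tails)

For $0\le y\le K$, $0\le\tau\le1$ and $\theta>0$,

$$E\big[e^{-2\theta K(K+\epsilon)}1\{\epsilon>(1+\tau)y\}\big]\ge e^{-2\tau(1+K)^2-6\theta K(1+K)}\Pr(\epsilon>y).$$

**Proof.** The normal hazard rate equals $E[\epsilon\mid\epsilon>z]$ and is at most $z+1$ for $z\ge0$. Integrating it from $y$ to $(1+\tau)y$ gives

$$\Pr(\epsilon>(1+\tau)y)\ge e^{-\tau K(2K+1)}\Pr(\epsilon>y).$$

By Jensen's inequality, the mean of $e^{-2\theta K(K+\epsilon)}$ given $\epsilon>(1+\tau)y$ is at least $e^{-2\theta K(3K+1)}$. Multiply the two bounds. ∎

## 8 Further Thoughts

The note assumes only sub-Gaussian errors, and no version of Theorem 4 holds in that generality. Take the design of Theorem 1 with errors uniform on $\{-1,1\}$ and $K>2$. Restrict the cell values to $\{0,K\}$, and use the penalty $\lambda\sum_k(K-g(k))$ with $0<\lambda<K-2$. In a cell with $m\ge1$ points, the value $K$ costs at least $K(m(K-2)-\lambda)>0$ more than the value $0$. Empty cells still take the value $K$. So the training error is exactly zero, while the population error is $(1+o_p(1))K^2n^{-2\omega}$.

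In the convex case, the additive terms in Theorems 2 and 3 are both proportional to $K^2$. We have not determined the best dependence on $K$ of the additive term in Theorem 4.
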